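\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\emp}{\mu_{\mathrm{emp}}}
\newcommand{\lemp}{l_{\mathrm{emp}}}

\title{Robustness and Generalization via Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Xu and Mannor for robust learning algorithms, with the original hypotheses and constants. The proof rounds each level set of the loss to a union of cells and integrates over the level. It needs no conditional expectations and no multinomial, Hoeffding or McDiarmid inequality: Markov's inequality and a union bound are enough. The same argument gives the bounds for pseudo robust algorithms and quantile loss, and a bound in terms of the number of occupied cells. We also prove in a few lines that weak robustness is equivalent to generalization.
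\end{abstract}

\section{Introduction}

A learned hypothesis depends on its training samples, so the law of large numbers does not by itself show that its training error is close to its risk. The classical remedies are to limit the complexity of the hypothesis set \citep{Vapnik98} or to require the algorithm to be stable \citep{BE02}. \citet{XM10} introduced a third, \emph{algorithmic robustness}. Here the sample space is cut in advance into $K$ cells, and the loss at a training sample must be within $\epsilon$ of the loss anywhere in its cell. Their main theorem bounds the gap between risk and training error, after $n$ samples, by $\epsilon$ plus a term of order $\sqrt{K/n}$.

The known proof has two parts. The first expands the risk into conditional means over the cells, and reduces the problem to the $\ell_1$ deviation of the vector of cell frequencies. The second quotes the Bretagnolle--Huber--Carol inequality for that deviation \citep[Proposition A.6.6]{VW96}, which in turn rests on Hoeffding's inequality. The later proofs that we know, of the theorem and of its variants, follow the same plan \citep[e.g.,][]{BH15,Zahavy16,Vasileiou24,Tan26}. \citet{KDLH22} obtain data-dependent bounds by developing finer multinomial inequalities. Combining the original reduction with the short proofs of $\ell_1$ concentration in \citet{BK12} and \citet{Canonne20} gives the simplest complete argument we are aware of.

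In this paper we work with the \emph{level sets} of the loss. Robustness provides a union of cells that contains every point of loss above $t+\epsilon$ and no training sample of loss at most $t$. Comparing the true and the empirical measure of this set, and integrating over $t$, proves the theorem. The paper contains the following:
\begin{enumerate}
\item A self-contained proof of the main theorem of \citet{XM10}, in two short paragraphs (Theorem~\ref{thm.main}).
\item By small changes to that proof, the occupied-cell bound of \citet{KDLH22} with a better constant, and the bounds of \citet{XM10} for pseudo robustness, quantiles and truncated means.
\item A direct proof of the other principal result of \citet{XM10}, that weak robustness characterizes generalization.
\end{enumerate}

The individual tools are classical. Passing from a real-valued loss to its level sets is a device of \citet[Chapter 5]{Vapnik98}. Approximating a set by a union of small cells is familiar from estimates of the Prokhorov distance \citep{Dudley69}. The exponential use of Markov's inequality is the method of \citet{Chernoff52}. The union bound over sets of cells is shared with the usual proof of the multinomial inequality. \citet{XM10} also use it for Markovian samples, and their proof for quantiles groups cells according to their losses. Our contribution is the observation that rounding level sets makes both the reduction and the multinomial inequality unnecessary.

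Section~\ref{sec.define} recalls the definition of robustness. Section~\ref{sec.bounds} gives the proof and compares it with the earlier ones. Sections~\ref{sec.pseudo} and~\ref{sec.weak} treat pseudo robustness and weak robustness.

\subsection{Preliminaries}

We keep the notation of \citet{XM10}. An algorithm $\A$ maps a training set $\s=(s_1,\dots,s_n)\in\Z^n$ to a hypothesis $\A_\s$. The loss of a hypothesis $h$ at $z\in\Z$ is $l(h,z)\in[0,M]$. Samples have distribution $\mu$, and $\emp$ is the empirical distribution of $\s$. The risk and the training error are
\[
\hat l(\A_\s)\triangleq\int l(\A_\s,z)\,\mu(dz),\qquad
\lemp(\A_\s)\triangleq\int l(\A_\s,z)\,\emp(dz).
\]
Cells and losses are assumed measurable, and $\mu(f>t)$ abbreviates $\mu(\{z:f(z)>t\})$. We take $0<\delta<1$ throughout, since a claim with confidence $1-\delta$ is empty for $\delta\ge1$.

\section{Robust Algorithms and Their Level Sets}\label{sec.define}

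We start with a case in which the reason for generalization is plain.

\begin{example}[Majority voting]\label{exm.mv}
Fix a finite partition of the input space, and label each part by a vote of the training samples in it. Call the product of a part and a label a cell, and let $K$ be the number of cells. Whatever the training set, the misclassified points form a union of cells. Under the zero-one loss, the risk and the training error are therefore $\mu(U)$ and $\emp(U)$ for one of $2^K$ sets $U$ known in advance, and a union bound shows that they are close.
\end{example}

The following definition allows real-valued losses that vary within a cell. We will see that the reasoning of Example~\ref{exm.mv} still applies at each level of the loss.

\begin{definition}[\citealp{XM10}]\label{def.robust}
An algorithm $\A$ is \emph{$(K,\epsilon(\s))$-robust} if there is a partition of $\Z$ into cells $C_1,\dots,C_K$, the same for all training sets $\s$, such that
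\begin{equation}\label{equ.robust}
|l(\A_\s,s_j)-l(\A_\s,z)|\le\epsilon(\s)
\end{equation}
for every training sample $s_j$ and every $z$ in the cell of $s_j$.
\end{definition}

Nothing is required of a cell that contains no training sample.

\section{Generalization by Rounding Level Sets}\label{sec.bounds}

\subsection{The bound on the expected loss}

\begin{theorem}[\citealp{XM10}]\label{thm.main}
Let $\A$ be $(K,\epsilon(\s))$-robust, and let $s_1,\dots,s_n$ be drawn independently from $\mu$. With probability at least $1-\delta$,
\[
\big|\hat l(\A_\s)-\lemp(\A_\s)\big|\le\epsilon(\s)+M\lambda,
\qquad\text{where }\ \lambda\triangleq\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.
\]
\end{theorem}

\begin{proof}
Fix a set $U$ and let $p=\mu(U)$. Since $e^{-\lambda}\le1-\lambda+\lambda^2/2$, we have $1-p+pe^{-\lambda}\le1-p\lambda+\lambda^2/2\le e^{-p\lambda+\lambda^2/2}$. Markov's inequality for $e^{-n\lambda\emp(U)}$ thus gives
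\begin{equation}\label{equ.tail}
\Pr\{\emp(U)<p-\lambda\}\le e^{n\lambda(p-\lambda)}\big(1-p+pe^{-\lambda}\big)^n\le e^{-n\lambda^2/2}.
\end{equation}
The right side equals $2^{-K}\delta$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{equ.event}
\mu(U)\le\emp(U)+\lambda\quad\text{for all $2^K$ unions of cells $U$.}
\end{equation}

Fix such a training set, and write $f=l(\A_\s,\cdot)$ and $\epsilon=\epsilon(\s)$. Let $U_t$ be the union of the cells that contain no training sample with $f\le t$. By~\eqref{equ.robust}, every point with $f>t+\epsilon$ lies in $U_t$. By construction, every training sample in $U_t$ has $f>t$. So
\begin{equation}\label{equ.level}
\mu(f>t+\epsilon)\le\mu(U_t)\le\emp(U_t)+\lambda\le\emp(f>t)+\lambda.
\end{equation}
Integrating over $0\le t\le M$ gives $\int\max(f-\epsilon,0)\,d\mu\le\int f\,d\emp+M\lambda$, and therefore $\hat l(\A_\s)-\lemp(\A_\s)\le\epsilon+M\lambda$. The function $M-f$ also takes values in $[0,M]$ and satisfies~\eqref{equ.robust}. Using it in place of $f$, on the same event~\eqref{equ.event}, bounds the opposite difference.
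\end{proof}

\subsection{Comparison with earlier proofs}

Written out in full, the proof of \citet{XM10} has the following steps.
\begin{enumerate}
\item[(a)] Expand the risk as $\sum_i\mu(C_i)\,\mathbb{E}(f\mid C_i)$, and add and subtract $\sum_i\emp(C_i)\,\mathbb{E}(f\mid C_i)$.
\item[(b)] Bound one of the two resulting terms by $\epsilon$, by regrouping the training samples into cells and comparing each loss with a conditional mean.
\item[(c)] Bound the other term by $MD$, where $D=\sum_i|\mu(C_i)-\emp(C_i)|$.
\item[(d)] Show that $D$ is twice the largest deviation on a union of cells.
\item[(e)] Prove the inequality of \citet{Hoeffding63}: $\Pr\{\emp(U)\le\mu(U)-x\}\le e^{-2nx^2}$ for a fixed set $U$ and $x>0$.
\item[(f)] Take a union bound.
\end{enumerate}
Steps (d)--(f) are the content of the quoted multinomial inequality. The alternative of \citet{BK12} replaces them by a variance estimate, the Cauchy--Schwarz inequality and McDiarmid's inequality, and still leaves (a)--(c) to be done.

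Our proof keeps (f), and replaces (a)--(d) by the line~\eqref{equ.level} and its integral. This also removes the need for (e). To reach $D\le\lambda$, the earlier route must control each set to within $\lambda/2$, so it needs the sharp exponent in Hoeffding's inequality. We need each set only to within $\lambda$. An exponent four times smaller then suffices, and the Taylor bound in~\eqref{equ.tail} supplies it.

If one is willing to quote (e), then~\eqref{equ.event} holds with $\lambda/2$, and the same proof gives $\epsilon(\s)+M\lambda/2$. This factor of two can also be recovered in the earlier proof, by centering the loss before step (c).

\subsection{Occupied cells}

The set $U_t$ omits only cells that contain a training sample. Giving unequal weights to the sets in the union bound, a standard device, therefore yields a data-dependent bound.

\begin{corollary}\label{cor.occupied}
In the setting of Theorem~\ref{thm.main}, let $T$ be the number of cells that contain a training sample, and let $\zeta=\sup_z l(\A_\s,z)$. With probability at least $1-\delta$,
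\[
\big|\hat l(\A_\s)-\lemp(\A_\s)\big|\le\epsilon(\s)+\zeta\lambda_T,
\qquad\text{where }\ \lambda_k\triangleq\sqrt{\frac{2k\ln(2K)+2\ln(1/\delta)}{n}}.
\]
\end{corollary}

\begin{proof}
Inequality~\eqref{equ.tail} is valid for every $\lambda>0$. Apply it with $\lambda_k$ to each union that omits exactly $k\ge1$ cells. There are at most $K^k$ such unions, so the total failure probability is at most $\sum_{k\ge1}K^k(2K)^{-k}\delta=\delta$. The union that omits no cell has $\mu=\emp=1$. Since $U_t$ omits at most $T$ cells, \eqref{equ.level} holds with $\lambda_T$. Integrate it over $[0,\zeta]$, and repeat with $\zeta-f$.
\end{proof}

With $x=T\ln(2K/\delta)/n$ we have $\lambda_T\le\sqrt{2x}$. The corollary thus implies Theorem~1 of \citet{KDLH22}, which bounds $\hat l(\A_\s)-\lemp(\A_\s)$ by $\epsilon(\s)+\zeta\big((\sqrt2+1)\sqrt x+2x\big)$. The gain lies in the proof and the constant, and we claim no new rate. Indeed, \citet{CKW20} use Rademacher complexity to bound $D$ by an empirical quantity that does not involve $K$ at all.

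\section{Pseudo Robustness and Quantile Loss}\label{sec.pseudo}

Inequality~\eqref{equ.level} compares the distributions of the testing and training losses, not just their means. It therefore also yields the extensions for which \citet{XM10} give separate proofs, one of them occupying most of their appendix.

\begin{definition}
An algorithm is \emph{$(K,\epsilon(\s),\hat n)$ pseudo robust} if Definition~\ref{def.robust} holds with $s_j$ restricted to some subfamily $\hat\s$ of $\hat n$ training samples.
\end{definition}

For a bounded random variable $X\ge0$, the \emph{$\beta$-quantile} and the \emph{$\beta$-truncated mean} are\footnote{This is the truncated mean as described in words and in the worked example of \citet[Section 3.2]{XM10}. Their displayed formula for the case of an atom has an extra denominator, which we read as a misprint.}
\[
\mathbb{Q}^\beta(X)\triangleq\inf\{c\in\mathbb{R}:\Pr(X\le c)\ge\beta\},\qquad
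\mathbb{T}^\beta(X)\triangleq\int_0^\beta\mathbb{Q}^u(X)\,du.
\]
Given $\s$, let $L$ and $L_{\mathrm{emp}}$ denote $l(\A_\s,z)$ for $z\sim\mu$ and $z\sim\emp$, respectively.

\begin{theorem}[\citealp{XM10}]\label{thm.pseudo}
Let $\A$ be $(K,\epsilon(\s),\hat n)$ pseudo robust, and let $\s$ and $\lambda$ be as in Theorem~\ref{thm.main}. Put $\epsilon=\epsilon(\s)$ and $\eta=\lambda+(n-\hat n)/n$. With probability at least $1-\delta$,
\[
\big|\hat l(\A_\s)-\lemp(\A_\s)\big|\le\frac{\hat n}{n}\,\epsilon+M\eta,
\]
and, for all $\beta$ with $\eta\le\beta\le1-\eta$,
\begin{align*}
\mathbb{Q}^{\beta-\eta}(L_{\mathrm{emp}})-\epsilon&\le\mathbb{Q}^\beta(L)\le\mathbb{Q}^{\beta+\eta}(L_{\mathrm{emp}})+\epsilon,\\
\mathbb{T}^{\beta-\eta}(L_{\mathrm{emp}})-\epsilon&\le\mathbb{T}^\beta(L)\le\mathbb{T}^{\beta+\eta}(L_{\mathrm{emp}})+\epsilon.
\end{align*}
\end{theorem}

\begin{proof}
Assume~\eqref{equ.event}, write $f=l(\A_\s,\cdot)$, and define $U_t$ using only the samples in $\hat\s$. The other samples add at most $(n-\hat n)/n$ to the right side of~\eqref{equ.level}. This gives, for every real $t$, the first of the inequalities
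\begin{equation}\label{equ.two}
\mu(f>t+\epsilon)\le\emp(f>t)+\eta,\qquad
\mu(f\le t)\le\emp(f\le t+\epsilon)+\eta.
\end{equation}
The second follows in the same way from the union of the cells that contain no sample of $\hat\s$ with $f>t+\epsilon$.

For the bound on the risk we may assume $\epsilon\le M$, because~\eqref{equ.robust} remains true with $\min(\epsilon,M)$. Integrating the first inequality of~\eqref{equ.two} over $[0,M-\epsilon]$ gives
\[
\hat l(\A_\s)-\lemp(\A_\s)\le\epsilon+(M-\epsilon)\eta\le\frac{\hat n}{n}\,\epsilon+M\eta.
\]
Replacing $f$ by $M-f$ bounds the opposite difference.

Next, \eqref{equ.two} says that $\Pr(X\le t)\le\Pr(Y\le t+\epsilon)+\eta$, both for $(X,Y)=(L_{\mathrm{emp}},L)$ and for $(X,Y)=(L,L_{\mathrm{emp}})$. Let $\eta\le u\le1$ and take $t=\mathbb{Q}^u(X)$, so that $\Pr(X\le t)\ge u$. We get
\[
\mathbb{Q}^{u-\eta}(Y)\le\mathbb{Q}^u(X)+\epsilon,
\qquad\text{and hence}\qquad
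\mathbb{T}^{u-\eta}(Y)\le\mathbb{T}^u(X)+\epsilon
\]
by integrating from $\eta$ to $u$ and using $X\ge0$. The first pair with $u=\beta+\eta$ gives the upper bounds, and the second pair with $u=\beta$ gives the lower bounds.
\end{proof}

\section{Weak Robustness}\label{sec.weak}

We turn to the asymptotic characterization. Fix an infinite training sequence $\s$. Let $h_n$ be the hypothesis learned from its first $n$ terms, with risk $R_n$ and training error $E_n$. For $\mathbf{t}\in\Z^n$, write $\mathcal{L}_n(\mathbf{t})=\frac1n\sum_{j=1}^n l(h_n,t_j)$.

\begin{definition}[\citealp{XM10}]
The algorithm \emph{generalizes} w.r.t.\ $\s$ if $\limsup_n(R_n-E_n)\le0$. It is \emph{weakly robust} w.r.t.\ $\s$ if there are sets $\mathcal{D}_n\subseteq\Z^n$ with $\mu^n(\mathcal{D}_n)\to1$ and $\limsup_n(\sup_{\mathcal{D}_n}\mathcal{L}_n-E_n)\le0$.
\end{definition}

The original proof of the equivalence uses conditioning in one direction, and a diagonal construction with Hoeffding's inequality in the other. One explicit sequence of sets serves for both.

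\begin{theorem}[\citealp{XM10}]\label{thm.weak}
For every $\s$, generalization w.r.t.\ $\s$ and weak robustness w.r.t.\ $\s$ are equivalent.
\end{theorem}

\begin{proof}
Let $\mathcal{G}_n=\{\mathbf{t}:|\mathcal{L}_n(\mathbf{t})-R_n|\le n^{-1/4}\}$. Under $\mu^n$, the average $\mathcal{L}_n$ has mean $R_n$ and variance at most $M^2/n$. By Chebyshev's inequality, $\mu^n(\mathcal{G}_n)\ge1-M^2/\sqrt n\to1$. If the algorithm generalizes, then $\mathcal{D}_n=\mathcal{G}_n$ shows that it is weakly robust, since $\sup_{\mathcal{G}_n}\mathcal{L}_n\le R_n+n^{-1/4}$. Conversely, any sets with $\mu^n(\mathcal{D}_n)\to1$ meet $\mathcal{G}_n$ for all large $n$, and then $R_n\le\sup_{\mathcal{D}_n}\mathcal{L}_n+n^{-1/4}$. So weak robustness implies generalization.
\end{proof}

Since this holds for each $\s$, the two almost sure properties are equivalent as well.

\section{Discussion}

At each level of its loss, and up to a shift of $\epsilon$, a robust algorithm behaves like a classifier chosen from a fixed list of $2^K$. This fact accounts for all the finite-sample bounds above. It also shows what is needed to go beyond the present setting.
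\begin{itemize}
\item \emph{Dependent or mismatched samples:} The way $\s$ is drawn enters Theorem~\ref{thm.main} only through~\eqref{equ.tail}. If another sampling scheme satisfies $\Pr\{\emp(U)<\mu(U)-\lambda\}\le2^{-K}\delta$ for each union of cells and some $\lambda>0$, then Theorems~\ref{thm.main} and~\ref{thm.pseudo} hold with that $\lambda$.
\item \emph{Data-dependent cells:} The partition must be fixed only so that the sets $U_t$ can be counted in advance. For cells chosen after seeing the data, it suffices that the sets $U_t$ built from $f$ and $M-f$ lie in a family on which the inequality in~\eqref{equ.event} holds uniformly. It would be useful to know which adaptive algorithms admit a small family of this kind.
\end{itemize}

\end{document}
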